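# A Fifth-Root Speedup Law for Asynchronous Non-Convex Trace-Norm Optimization with Gradient-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Frank-Wolfe algorithms show near-linear speedup in experiments on non-convex trace-norm problems, but their convergence bounds certify no speedup of the linear subproblems. We determine the possible worst-case speedup when time is spent on gradient-vector products. For objectives with Lipschitz and bounded gradients in Frobenius norm, we propose AsyPFW, in which one worker takes Frank-Wolfe steps preconditioned by stale low-rank snapshots. With $P$ equal workers it reaches Frank-Wolfe gap $\epsilon$ in time $\widetilde O(\epsilon^{-2}+P^{-1/5}\epsilon^{-11/5})$. We prove a matching lower bound for all randomized algorithms, in dimension polynomial in $1/\epsilon$ and with products subject to a quasi-polynomially small error. Thus, up to logarithms, the optimal speedup is $\min\{P,1/\epsilon\}^{1/5}$. On the positive semidefinite part of the trace-norm ball, our bounds match for arbitrary fixed worker speeds. There, one fast worker and sufficiently many helpers with latency $\tau\le\epsilon^{-6/5}$ need time $\widetilde\Theta(\tau^{1/6}\epsilon^{-2})$.

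## 1 Introduction

Asynchronous computation is a standard way to scale non-convex learning. For low-rank models it is often combined with the Frank-Wolfe algorithm, which replaces a projection by a leading singular vector computation. We consider

$$\min_{X\in\mathcal M}f(X),\tag{1}$$

where $f$ is smooth and non-convex. The set $\mathcal M$ is either the trace-norm ball $\mathcal M_*=\{X\in\mathbb R^{d_1\times d_2}:\|X\|_*\le D\}$ or, for $d_1=d_2$, its positive semidefinite part $\mathcal M_+$. The goal is a feasible point whose Frank-Wolfe gap $g(X)=\max_{V\in\mathcal M}\langle\nabla f(X),X-V\rangle$ is at most $\epsilon$.

[Gu et al., 2019] introduced the asynchronous algorithms AsySFW and AsySVFW and observed near-linear speedup on robust matrix completion over $\mathcal M_*$. Their theorems require $O(\tau/\epsilon^2)$ linear subproblems under a delay bound $\tau$. Since $P$ concurrent threads cause a delay of at least $P-1$, this guarantee does not improve with $P$. Parallel Frank-Wolfe methods have also been studied for convex problems [Zheng et al., 2018; Zhuo et al., 2020; Dubois-Taine et al., 2022]. To our knowledge, the best speedup available for (1) has not been determined.

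We study this question at the level of the operation that singular vector solvers perform: multiplying a gradient by a vector. Following the time model of [Tyurin and Richtárik, 2023], worker $i$ needs time $\tau_i$ per product, where $1=\tau_1\le\dots\le\tau_P$. Let $L$ be the smoothness constant and $\kappa=LD^2/\epsilon$. Define

$$\mathcal C(x)=\sum_{i=1}^P\left\lfloor\frac{x}{\tau_i}\right\rfloor,\qquad q_*=\min\{q\ge1:\ q^4\,\mathcal C(aq)\ge a^2\ \text{ for all }a\in[1,\kappa]\}.\tag{2}$$

Here $\mathcal C(x)$ counts the products that can be started and finished within time $x$. In the settings listed below, the optimal time is $q_*$ times the usual number of Frank-Wolfe iterations, up to logarithms. Table 1 compares this with the bounds obtained by combining existing analyses.

| Algorithm | Reference | Time |
|---|---|---|
| Frank-Wolfe with Lanczos | [Lacoste-Julien, 2016; Kuczyński and Woźniakowski, 1992] | $\epsilon^{-5/2}$ |
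| The same, with implicit deflation | argument of [Needell et al., 2022] | $\epsilon^{-12/5}$ |
| AsySFW with exact gradients and Lanczos | [Gu et al., 2019] | $\epsilon^{-5/2}$ |
| AsyPFW | Theorem 1 | $\epsilon^{-2}+P^{-1/5}\epsilon^{-11/5}$ |
| Lower bound | Theorem 2 | $\epsilon^{-2}+P^{-1/5}\epsilon^{-11/5}$ |

Table 1: Time bounds on $\mathcal M_*$ with $P$ equal workers, omitting logarithms and problem constants. The lower bound uses high dimension and slightly inexact products.

The closest lower bounds concern products with one fixed matrix [Braverman et al., 2020; Dereziński et al., 2026] and full gradient queries [Carmon et al., 2020]. A bound on the total number of products is compatible with linear speedup. Ruling that out requires a tradeoff between parallel preprocessing and sequential depth.

**Contributions.** We assume Lipschitz, bounded gradients and charge time only for products.

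1. We propose AsyPFW, which takes time $\widetilde O(q_*/\epsilon^2)$ on both sets, for arbitrary fixed worker speeds.
2. We prove a matching lower bound in high dimension with slightly inexact products. It holds on $\mathcal M_*$ for equal speeds and on $\mathcal M_+$ for arbitrary speeds. On $\mathcal M_*$ with arbitrary speeds, it needs a larger gradient bound.

**Organization.** Section 2 presents AsyPFW. Section 3 states the bounds, and Section 4 evaluates them for two systems. Section 5 concludes. The proofs of the theorems are in the Appendix.

## 2 Asynchronous Preconditioned Frank-Wolfe Algorithm

We first describe the snapshots and then the main loop.

### 2.1 Snapshots

The linear subproblem is a top eigenvector problem for a symmetric matrix $A(X)$. For $\mathcal M_*$ and a unit vector $z=(z_1,z_2)$, put

$$A(X)=-\begin{pmatrix}0&\nabla f(X)\\ \nabla f(X)^\top&0\end{pmatrix},\qquad V(z)=2Dz_1z_2^\top.$$

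For $\mathcal M_+$, let $A(X)$ be the symmetric part of $-\nabla f(X)$ with a zero row and column appended. Put $V(z)=Dz_1z_1^\top$, where $z_1$ omits the last coordinate. In both cases $V(z)\in\mathcal M$ and $\langle-\nabla f(X),V(z)\rangle=Dz^\top A(X)z$. The optimal value over $\mathcal M$ is $D\lambda_{\max}(A(X))$.

Write $A_t=A(X_t)$. A *level-$i$ snapshot* is a low-rank approximation of $A_{(j+1)2^i}-A_{j2^i}$ with spectral error at most $3q_*^2\epsilon/D$. At step $t$, put

$$t_i=2^i\max\{\lfloor t/2^i\rfloor-1,\,0\}.$$

The interval $[t_{i+1},t_i]$ consists of at most two level-$i$ intervals, each of which ended at least $2^i$ steps ago. Let $\widehat A_t$ be the sum of these snapshots over all levels, plus a snapshot of $A_0$.

### 2.2 AsyPFW Algorithm

There is one queue of products per level and one for the main loop. Every worker serves the queues in round-robin order.

**Algorithm 1** AsyPFW

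**Parameter:** $\gamma=1/(32\kappa)$, $T=\lceil256\kappa\Delta/\epsilon\rceil$ where $\Delta\ge f(X_0)-\min_{\mathcal M}f$, and a slot length $\theta=\widetilde O(q_*)$.

**Initialize:** Compute a snapshot of $A_0$.

1. *In the background:* when a level-$i$ interval ends, start computing its snapshot (Lemma 1).
2. *On worker 1*, in slot $t=0,\dots,T-1$:
   - Using $\widehat A_t$ as a preconditioner, find a unit $z_t$ with $z_t^\top A_tz_t\ge\lambda_{\max}(A_t)-\epsilon/(16D)$ (Lemma 2).
   - Set $X_{t+1}=X_t+\gamma(V(z_t)-X_t)$.
3. Return a uniformly random element of $X_0,\dots,X_{T-1}$.

### 2.3 Discussions

1. **Solving the Subproblem:** Snapshots use randomized subspace iteration [Halko et al., 2011], and the preconditioning follows [Morgan and Scott, 1993]. The hierarchy of reference points resembles nested variance reduction [Zhou et al., 2018]. Its lag lets slow workers contribute.
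2. **Parallel Computing Environment:** Only worker 1 writes iterates, so they remain feasible. We do not charge for communication or for linear algebra on the low-rank factors. A product is indivisible in this model, so our results do not limit parallelism inside one product.

## 3 Complexity Analysis

We give the assumptions, explain the main difficulties, and then state the bounds.

### 3.1 Basic Assumptions and Notations

**Assumption 1 (Lipschitz smoothness).** *$\|\nabla f(X)-\nabla f(Y)\|_F\le L\|X-Y\|_F$ whenever $\|X\|_F,\|Y\|_F\le D$.*

**Assumption 2 (Boundedness).** *$\|\nabla f\|_F\le G$ on $\mathcal M$. The given point $X_0\in\mathcal M$ satisfies $f(X_0)-\min_{\mathcal M}f\le\Delta$, where $\epsilon\le\Delta\le LD^2$.*

**Assumption 3 (Workers).** *An idle worker $i$ can be given a matrix $X$ with $\|X\|_F\le D$ and a vector $v$. After time $\tau_i$ it returns $\nabla f(X)v$ or $\nabla f(X)^\top v$, as requested, with error at most $\xi\|v\|\epsilon/D$.*

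Algorithms know all parameters. They may use randomness, unlimited computation and every answer received so far.

**Notations.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 3.2 Difficulties of the Complexity Analysis

**Stale Snapshots:** Take $D=\epsilon=1$. Over $a$ steps the gradient moves by $O(a)$ in Frobenius norm. A step takes time about $q$ if the spectral error of the preconditioner is about $q^2$. Maintaining this accuracy costs about $a^2/q^4$ products within time $aq$, which explains (2).

**Depth versus Work:** Hardness must survive a large amount of preprocessing. We show that a $k\times k$ Wishart system remains hard for new right-hand sides even after $k/4$ products.

**Pipelining:** An algorithm could advance with a crude solution and refine it in the background. Our objective reveals each right-hand side only after the preceding system has been solved accurately.

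**Spurious Stationary Points:** The gap barely detects small defects in $X$, and such defects could switch off a descent direction. We make the switches homogeneous, so that they work at every scale.

### 3.3 Time Complexity Analysis

**Upper bound:** We first give the guarantee of AsyPFW.

**Theorem 1.** *Let $\ell=\log((d_1+d_2)\kappa(2+GD/\epsilon))$ and $\xi\le e^{-C\ell^2}$. Under Assumptions 1–3, on $\mathcal M_*$ or $\mathcal M_+$, AsyPFW returns $X$ with $g(X)\le\epsilon$ with probability at least $2/3$, in time*

$$O\!\left(\ell^4q_*\,\frac{LD^2}{\epsilon}\left(\frac\Delta\epsilon+\frac{G^2}{L^2D^2}\right)\right).$$

**Lower bound:** The next theorem applies to every algorithm in the model.

**Theorem 2.** *Let $\xi\in(0,1)$ and $\ell=\log(\kappa P/\xi)$. Suppose that $\kappa\ge C$ and $\ell^8\epsilon\le\Delta\le LD^2$, and that one of the following holds:*

- *(a) $\mathcal M=\mathcal M_*$, the speeds are equal, and $G\ge LD$;*
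- *(b) $\mathcal M=\mathcal M_+$, the speeds are arbitrary, and $G\ge LD$;*
- *(c) $\mathcal M=\mathcal M_*$, the speeds are arbitrary, and $G\ge LD\sqrt\kappa$.*

*Consider any randomized algorithm that returns a point $X\in\mathcal M$ within time*

$$c\,\ell^{-9}q_*\,\frac{LD^2\Delta}{\epsilon^2}.$$

*There are an objective and an oracle satisfying Assumptions 1–3, with $d_1=d_2\le\kappa^2$, for which $g(X)>\epsilon$ with probability at least $9/10$.*

**Remark 1.** *The bounds match up to logarithms when $G\le LD\sqrt{\Delta/\epsilon}$ and $\xi$ is quasi-polynomially small. In case (c), this requires $\Delta$ of order $LD^2$. We do not prove the lower bound for exact products ($\xi=0$).*

## 4 Speedup in Two Systems

We evaluate the bounds with $L,D,\Delta$ fixed, $G=LD$, and $P$ at most polynomial in $1/\epsilon$. The accuracy is as in Remark 1.

**Equal workers.** Here $\mathcal C(x)\asymp Px$ for $x\ge1$, so the condition in (2) is $q^5P\gtrsim a$. It is strongest at $a=\kappa$, which gives

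$$q_*\asymp1+(\kappa/P)^{1/5}.$$

On both sets, the optimal worst-case speedup is therefore $\min\{P,\kappa\}^{1/5}$ up to logarithms. Particular instances, including those of [Gu et al., 2019], may behave better.

**Delayed helpers.** Take one worker with time $1$ and $P$ helpers with time $\tau$. Scales $a<\tau/q$ receive no help and require $q^5\gtrsim a$. Larger scales require $q^5(1+P/\tau)\gtrsim a$. Hence

$$q_*\asymp\min\{\kappa^{1/5},\ \tau^{1/6}+(\kappa\tau/P)^{1/5}\}.$$

With enough helpers, a latency $\tau\le\kappa^{6/5}$ costs a factor $\tau^{1/6}$. This is achievable on both sets and unavoidable on $\mathcal M_+$.

## 5 Conclusion

We determined, up to logarithms, the worst-case time of smooth non-convex trace-norm optimization with slightly inexact gradient-vector products. Equal workers give a fifth-root speedup. On the positive semidefinite part of the ball, formula (2) covers all fixed worker speeds. Arbitrary speeds on the full ball with $G=O(LD)$ remain open.

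## Appendix A: Proof of Theorem 1

Rescale so that $D=\epsilon=1$ and $L=\kappa$, and let $n$ be the order of $A_t$. A product with $A_t$ or $A_t-A_{t'}$ costs at most four oracle calls. Here "with high probability" means failure probability $e^{-C\ell}$, with $C$ large enough for a union bound over all calls.

**Lemma 1.** *Let $R$ be symmetric with $\|R\|_F\le\varphi\le e^{O(\ell)}$. Let $\delta\ge1$ and $k=\min\{n,\lceil4\varphi^2/\delta^2\rceil\}$. With high probability, $O(\ell)$ batches of $k$ products give a symmetric $\widehat R$ of rank at most $k$ with $\|R-\widehat R\|\le3\delta$.*

*Proof.* Draw a Gaussian $\Omega\in\mathbb R^{n\times k}$ and compute $Y=R^p\Omega+E$, where $p=\lceil C\ell\rceil$ and $E$ is the accumulated error. The bound on $\xi$ gives $\|E\|\le(\delta/2)^p$. Let $\Pi$ project onto the range of $Y$.

Let $U$ contain the eigenvectors for the $k$ eigenvalues largest in modulus, and put $R_k=RUU^\top$. Then $\|R-R_k\|\le\delta/2$, and

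$$R_k^p=R_k^p\Omega(U^\top\Omega)^{-1}U^\top,\qquad (I-\Pi)R_k^p\Omega=-(I-\Pi)\big((R^p-R_k^p)\Omega+E\big).$$

With high probability, $\|\Omega\|$ and $\|(U^\top\Omega)^{-1}\|$ are $e^{O(\ell)}$. Thus $\|(I-\Pi)R^p\|\le e^{O(\ell)}(\delta/2)^p\le\delta^p$. Jensen's inequality gives $\|Rx\|^p\le\|R^px\|$ for unit $x$. Hence $\|(I-\Pi)R\|\le\delta$ and $\|R-\Pi R\Pi\|\le2\delta$. One more batch computes $\Pi R\Pi$ within $\delta$. ∎

**Lemma 2.** *Let $A,\widehat A$ be symmetric, with $\widehat A$ known and $\|A-\widehat A\|\le\delta$, where $1\le\delta\le e^{O(\ell)}$. With high probability, $O(\ell^2\sqrt\delta)$ products give a unit $z$ with $z^\top Az\ge\lambda_{\max}(A)-1/16$.*

*Proof.* Put $\widehat\lambda=\lambda_{\max}(\widehat A)$ and $Q=(\widehat\lambda+2\delta)I-\widehat A\succeq2\delta I$. For $|\mu-\widehat\lambda|\le2\delta$, the matrix

$$M=I+Q^{-1/2}(A-\mu I)Q^{-1/2}=Q^{-1/2}\big(A-\widehat A+(\widehat\lambda+2\delta-\mu)I\big)Q^{-1/2}$$

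has spectrum in $[-1/2,5/2]$.

Suppose $\lambda_{\max}(A)\ge\mu+1/64$. A top unit eigenvector $v$ of $A$ has $v^\top Qv\le4\delta$, so $\lambda_1:=\lambda_{\max}(M)\ge1+1/(256\delta)$. Put $\vartheta=\lambda_1+\sqrt{\lambda_1^2-1}$.

Compute $x=T_m(M)\mathbf g$, where $\mathbf g$ is Gaussian and $T_m$ is the Chebyshev polynomial of degree $m=\lceil C\ell\sqrt\delta\rceil$. Let $\mathbf g_1$ be the component of $\mathbf g$ along a top eigenvector of $M$. Then $\|x\|\le\vartheta^m\|\mathbf g\|$, and with high probability

$$x^\top(M-I)x\ge\frac{\vartheta^{2m}\mathbf g_1^2}{1024\delta}-2\|\mathbf g\|^2\ge e^{-O(\ell)}\vartheta^{2m}.$$

An error at step $j$ of the Chebyshev recurrence is multiplied by a second-kind Chebyshev polynomial of norm at most $m\vartheta^{m-j}$. By induction, the total error is $O(m^2\xi\vartheta^m\|\mathbf g\|)$, which preserves positivity. Therefore the unit vector $z\propto Q^{-1/2}x$ satisfies $z^\top Az>\mu$.

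One more product checks this inequality within $O(\xi)$. If the check fails, then $\lambda_{\max}(A)<\mu+1/64$. Bisect on $\mu$ down to width $1/64$, using a top eigenvector of $\widehat A$ as the initial witness. ∎

**Proof of Theorem 1.** We have $\|A_t-A_{t'}\|_F\le\min\{|t-t'|,3\kappa\}$.

At level $i$, put $a=\min\{2^i,\kappa\}$ and apply Lemma 1 with $\varphi=3a$ and $\delta=q_*^2$. By (2), a batch has $O(\mathcal C(aq_*))$ products. Give worker $j$ a share of $O(\lfloor aq_*/\tau_j\rfloor)$ of them. There are $O(\ell)$ queues, so the snapshot finishes in time $O(\ell^2aq_*)$. This is at most $2^i\theta$ for $\theta=C\ell^4q_*$. Thus jobs of one level do not overlap, and $\widehat A_t$ is ready at slot $t$.

Telescoping gives $\|A_t-\widehat A_t\|=O(\ell q_*^2)$. Hence Lemma 2 finishes within one slot. By (2) with $a=\kappa$, the initial snapshot takes time $O(\ell\kappa q_*(1+G^2/\kappa^2))$. This proves the time bound.

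Finally, smoothness gives

$$f(X_{t+1})\le f(X_t)-\gamma\big(g(X_t)-\tfrac1{16}\big)+2\kappa\gamma^2=f(X_t)-\gamma\big(g(X_t)-\tfrac18\big).$$

All subroutines succeed with probability at least $9/10$, and then the average gap is at most $1/4$. Markov's inequality completes the proof. ∎

## Appendix B: Proof of Theorem 2

The objective has $N$ phases. Each phase has $R$ groups of $a$ linear systems, and most of these systems take time of order $q$.

### B.1 Parameters

We may assume that $\ell$ is large. Put $r=\lfloor\kappa/\ell^3\rfloor$, $N=\lfloor\Delta/(\epsilon\ell^3)\rfloor$ and $\ell_1=\kappa/r$. Then $1\le N\le r$, $r\ge\ell^5/2$ and $\ell^3\le\ell_1\le2\ell^3$. Fix a large constant integer $q_0$.

- *Easy case: $q_*\le2q_0\ell_1$.* Set $q=q_0$ and $a=r$.
- *Main case: otherwise.* Put $\bar q=q_*/2$. By (2), some $\bar a\in[1,\kappa]$ satisfies $\bar q^4\mathcal C(\bar a\bar q)<2\bar a^2$. For equal speeds we can take $\bar a=\kappa$, because $Px/2\le\mathcal C(x)\le Px$ for $x\ge1$. Since $\mathcal C(x)\ge x/2$, we have $\bar a>\bar q^5/4$. Set $a=\lfloor\bar a/\ell_1\rfloor$ and $q=\lfloor\bar q/\ell_1\rfloor$.

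Let $s=\lfloor a^2/q^5\rfloor$, $k=qs$, $R=\lfloor r/a\rfloor$ and $b=\lceil\ell^2\rceil$. In both cases,

$$q\ge cq_*/\ell^3,\qquad a\ge q^5\ell^3,\qquad s\ge a\ell^3/2,\qquad q^4k\le a^2.\tag{3}$$

Equal speeds give $R=1$. In the main case, $k\ge\ell_1^2\bar a^2/(8\bar q^4)$, so

$$\mathcal C(aq)\le k/4.\tag{4}$$

### B.2 Linear Systems after Preprocessing

Let $\mathcal W_n(m)$ be the law of $Y^\top Y$ for a standard Gaussian $m\times n$ matrix $Y$, with $m\ge n$. We use standard Gaussian and chi-square concentration, and the following facts.

- **(W1)** [Muirhead, 1982, Theorem 3.2.10] Partition $W\sim\mathcal W_n(m)$ with $W_{11}$ of order $p$. Then $W_{11}\sim\mathcal W_p(m)$. Its Schur complement has law $\mathcal W_{n-p}(m-p)$ and is independent of $(W_{11},W_{21})$. Given $W_{11}$, the rows of $W_{21}W_{11}^{-1}$ are independent $\mathcal N(0,W_{11}^{-1})$ vectors.
- **(W2)** [Davidson and Szarek, 2001] With probability at least $1-2e^{-x^2/2}$, all singular values of $Y$ are within $\sqrt n+x$ of $\sqrt m$.

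Let $S$ be the span of the first $s$ coordinates of $\mathbb R^k$, with projector $\Pi_S$. Draw independently $W\sim\mathcal W_k(k+s)$ and $\omega_1,\dots,\omega_a\sim\mathcal N(0,\Pi_S/s)$. A player first receives $\omega_1$. Each round proceeds as follows.

1. The player may *claim* the current task $t$ by naming a line through the origin. It then receives $W^{-1}\omega_t$.
2. It obtains a batch of exact products with $W$.
3. If it claimed and $t<a$, it receives $\omega_{t+1}$.

At most $k/4$ products are allowed in total. Task $t$ is *quick* if at most $q$ batches separate its arrival from its claim, and the named line is within $c_1\sqrt q/s$ of $W^{-1}\omega_t$.

**Lemma 3.** *There is an absolute $c_1>0$ such that every player has probability at most $e^{-cak/q^2}$ of making $a/2$ or more tasks quick.*

*Proof.* **Conditional law.** We extend the conditioning argument of [Braverman et al., 2020] to claims. We maintain, given the history,

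$$W^{-1}=U^\top\operatorname{diag}(I,\widetilde W^{-1})U,\qquad\widetilde W\sim\mathcal W_n(n+s').\tag{5}$$

Here $U$ is known and invertible, and its last $n$ rows form a matrix $B$ with $BB^\top\succeq I$. Initially $U=B=I$ and $s'=s$. We may rotate the last $n$ coordinates freely. A product with $W$ is equivalent to one with $\widetilde W$. Below, block subscripts refer to $\widetilde W$.

For a batch, rotate its span to the first $p$ coordinates. Block inversion and (W1) preserve (5), with

$$B\leftarrow JB,\qquad J=[-W_{21}W_{11}^{-1},\ I],\qquad n\leftarrow n-p.$$

Processing the vectors one at a time gives the same $J$, by successive elimination.

For a claim, rotate $B\omega_t$ onto the first axis and reveal the first column of

$$\widetilde W^{-1}=\operatorname{diag}(0,W_{22}^{-1})+\chi^{-1}\binom1{-x}\binom1{-x}^{\!\top},\qquad x=W_{22}^{-1}W_{21}.$$

By (W1), $\chi\sim\chi^2_{s'+1}$ is independent of $(x,W_{22})$, and $x\mid W_{22}\sim\mathcal N(0,W_{22}^{-1})$. Multiplying the densities shows two things. First, $x$ is distributed as $\mathbf g/\sqrt{\chi^2_{s'+2}}$, with an independent standard Gaussian $\mathbf g$. Second, given $x$,

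$$(I+xx^\top)^{1/2}W_{22}(I+xx^\top)^{1/2}\sim\mathcal W_{n-1}(n+s'+1).$$

Thus (5) persists with $B\leftarrow(I+xx^\top)^{1/2}B_2$, where $B_2$ omits the first row, and with $(n,s')\leftarrow(n-1,s'+2)$.

Both updates preserve $BB^\top\succeq I$. Throughout, $n\ge k/2$ and $s\le s'\le2s$.

Each estimate below fails with conditional probability at most $Ce^{-ck/q^2}$. We call a failure *exceptional*.

**Preprocessing.** Maintain a subspace $E\subseteq S$, initially $S$, and let $B_E$ be the restriction of $B$ to $E$. Consider

$$\Psi=\log\det(I+B_E^\top B_E)-\log\det(B_E^\top B_E),$$

which starts at $s\log2$.

For a single product, write $B_E=\binom{u^\top}{B'}$. The new restriction is $B'-xu^\top$, where $x\sim\mathbf g/\sqrt{\chi^2_{n+s'}}$. Let $Q$ be either matrix whose determinant appears in $\Psi$. Put $\widehat u=Q^{-1/2}u$ and $\widehat x=Q^{-1/2}B'^\top x$. Then $\det Q$ is multiplied by

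$$(1-\langle\widehat u,\widehat x\rangle)^2+\|\widehat u\|^2(\|x\|^2-1-\|\widehat x\|^2).$$

We have $\|\widehat u\|\le1$, and $B'Q^{-1/2}$ is a contraction of rank at most $s$. Hence, barring an exception, $|\langle\widehat u,\widehat x\rangle|$, $|\|x\|^2-1|$ and $\|\widehat x\|^2$ are all $O(1/q)$. Then $\Psi$ increases by $O(1/q)$.

At an exceptional product or a claim, replace $E$ by a hyperplane of $E$ on which the first row of $B$ vanishes. On this hyperplane the Gram matrix does not decrease. By eigenvalue interlacing, $\Psi$ does not increase.

While there are fewer than $a/4$ exceptional products, we therefore have $\dim E\ge s/2$ and $\Psi\le Cs$. Consequently,

$$B_S\text{ has at least }s/4\text{ singular values that are at least }c.\tag{6}$$

**One task.** We use three estimates.

- If (6) holds when $\omega_t$ arrives, then $\|B\omega_t\|\ge c$.
- A batch maps $B\omega_t=(b_1,b_2)$ to a vector distributed as $b_2-\|b_1\|\mathbf g/\sqrt{\chi^2_{n+s'-p+1}}$, with $\mathbf g\in\mathbb R^{n-p}$. Its squared norm is multiplied by at least $1-C/q$.
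- At the claim, apply the contraction $(BB^\top)^{-1}B$ to $W^{-1}\omega_t$. The result is a known vector plus $\widetilde W^{-1}B\omega_t$. So the distance to the named line is at least $\|B\omega_t\|/\chi$ times the distance from $x$ to a known two-dimensional subspace. This is at least $c\|B\omega_t\|\sqrt{k/s}/s$.

For small $c_1$, a quick task that arrives while (6) holds must therefore have an exception of its own.

The single products form an adapted sequence of at most $k$ steps. So do the arrivals, nonempty batches and claims. Each sequence contains $a/4$ or more exceptions with probability at most $(Cke^{-ck/q^2})^{a/4}$. By (3), this proves the lemma. ∎

We now normalize these systems. Put $\Sigma=I+(q-1)\Pi_S$. By (W1), $((W^{-1})_{SS})^{-1}\sim\mathcal W_s(2s)$. By (W2), with probability at least $1/2$,

$$c(s/q)I\preceq W\preceq CsqI,\qquad (c/s)I\preceq(W^{-1})_{SS}\preceq(C/s)I.\tag{7}$$

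The last bound gives $W\succeq cs\Pi_S$. Hence $W\succeq c_0(s/q)\Sigma$ for an absolute $c_0>0$. Fix $\alpha\in(0,1/20]$ with $\sqrt{14\alpha}<c_0c_1$. For a scalar $c_w$, define

$$I+H=\frac q{c_0s}\Sigma^{-1/2}W\Sigma^{-1/2},\qquad w_t=c_w\omega_t,\qquad v_t=(I+H)^{-1}w_t=\frac{c_wc_0s}{\sqrt q}\Sigma^{1/2}W^{-1}\omega_t.\tag{8}$$

**Lemma 4.** *There are deterministic $c_w\in[1,C]$ and $\beta\in[0,C]$, and an absolute $C_w\ge1$, such that with probability at least $c$, both (7) and the following hold, where $V=[v_1,\dots,v_a]$:*

$$0\preceq H\preceq Cq^2I,\qquad\|w_t\|\le C_w,\qquad1\le\|v_t\|\le1+\alpha,\qquad(\beta-\alpha)I\preceq V^\top HV\preceq\beta I.$$

*Proof.* Assume (7) and put $M=(I+H)^{-1}$. The bound on $H$ follows, and $M_{SS}\succeq cI$. Thus $Q_1=(M^2)_{SS}$ and $Q_2=(MHM)_{SS}$ satisfy $cI\preceq Q_1\preceq I$ and $0\preceq Q_2\preceq I$.

Let $\Omega\in\mathbb R^{s\times a}$ have columns $\omega_t$. Bernstein's inequality and a $1/4$-net of the sphere in $\mathbb R^a$ give, with probability $1-Ce^{-a}$,

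$$\|\Omega^\top Q_i\Omega-(\operatorname{tr}Q_i/s)I\|\le C\sqrt{a/s}=O(\ell^{-3/2}),\qquad i=1,2.$$

Divide the range of $(\operatorname{tr}Q_1/s,\operatorname{tr}Q_2/s)$ into squares whose side is a small constant times $\alpha$. One square, with center $(m_1,m_2)$, has probability at least $c$. Take $c_w^2=(1+\alpha)/m_1$ and $\beta=c_w^2m_2+\alpha/2$. ∎

A *lock* is a sample conditioned on this event. Its cost matrix is

$$\Phi=\tfrac12\operatorname{diag}(\beta I_a,H)+\tfrac\alpha2I.$$

Fix $\lambda=Cq^2\ge2$ such that $\Phi\preceq\lambda I$ for every lock.

### B.3 One Phase

The variable $Z$ consists of vectors $x_i\in\mathbb R^b$ and symmetric matrices $Z_i$ of order $a+k$, for $i\le R$. Group $i$ has an independent lock with cost matrix $\Phi_i$. It consists of a *switch cell* followed by $a$ *lock cells*. Number all cells $t=1,\dots,m$, where $m=R(a+1)$.

- For the switch, $z_t=x_i$, $H_t=0$, and $v_t=w_t$ is an independent uniform unit vector. The derivative $\partial_t$ is in the direction that adds $v_t$ to $x_i$.
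- For the $l$-th lock cell, $z_t$ consists of the last $k$ entries of column $l$ of $Z_i$. The data $H_t,w_t,v_t$ come from task $l$ of the lock. The direction of $\partial_t$ adds $(e_l,v_t)(e_l,v_t)^\top$ to $Z_i$.

In both cases $w_t=v_t+H_tv_t$. The direction adds $v_t$ to $z_t$ and changes no other $z_{t'}$.

Let $h=h_0/r$ for a small constant $h_0\le\alpha$. Let $t(i)$ be the first lock cell of group $i$. Put $\rho_t=(h^2+\|z_t\|^2)^{1/2}$ and $\bar\rho_t=\rho_t$, with the exceptions

$$\bar\rho_{t(i)}=(a^2h^2+\|Z_i\|_F^2)^{1/2},\qquad\bar\rho_{m+1}=rh.$$

Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\Gamma'\le2$. Define scores and gates by

$$\sigma_t=\langle v_t,z_t\rangle-(1-6\alpha)\rho_t,\qquad\eta_t=\frac{100\sigma_t}{\alpha\bar\rho_{t+1}},\qquad\pi_1=1,\qquad\pi_{t+1}=\Gamma(\eta_t).$$

The idle and active energies are

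$$E_0=\lambda\sum_i\operatorname{tr}Z_i+(C_w+1-4\alpha)\sum_t\rho_t,$$

$$E=E_0-\sum_t\pi_t\big(C_w\rho_t+\langle w_t,z_t\rangle\big)+\sum_t\sigma_t\Gamma(\eta_t-1)-\sum_i\pi_{t(i)}\langle\lambda I-\Phi_i,Z_i\rangle.\tag{9}$$

Let $Z^0$ have all $Z_i=0$, and $x_i=(ah/\alpha)v_t$ for the switch $t$ of group $i$. Write $\partial_0$ for the derivative along $Z^0-Z$.

**Lemma 5.** *Suppose $Z_i=Z_i^+-Z_i^-$, with $Z_i^\pm\succeq0$ and $\sum_i\operatorname{tr}Z_i^-\le\nu$. The constants in (a) and (b) do not depend on $h_0$.*

*(a) For every $\psi\in[0,1]$,*
$$-\partial_0\big((1-\psi)E_0+\psi E\big)\ge c(1-\psi+1/\lambda)|E-E_0|-C(\lambda\nu+h_0).$$

*(b) If $t$ is the first cell with $\eta_t\le1$, then $\partial_tE\le-\alpha+C\lambda\nu/(ah)$.*

*(c) For fixed $h_0$, the gradients of $E_0$ and $E$ have Frobenius norm and Lipschitz constant $O(r)$.*

*Proof.* Write $E=\phi+\sum_i\langle(1-\pi_{t(i)})\lambda I+\pi_{t(i)}\Phi_i,Z_i\rangle$, where

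$$\phi=\sum_t\Big[(1-\pi_t)(C_w+1-4\alpha)\rho_t+\pi_t\big(2\alpha\rho_t-\sigma_t-\langle H_tv_t,z_t\rangle\big)+\sigma_t\Gamma(\eta_t-1)\Big].$$

(a) For a lock, any diagonal $Q$ with entries in $[0,1]$, and any vectors $e,x$, Lemma 4 gives

$$|\langle HVQe,x\rangle|\le\tfrac12\beta\|e\|^2+\tfrac12x^\top Hx.$$

Decomposing $Z_i^\pm$ into rank-one matrices yields

$$\sum_t\pi_t\langle H_tv_t,z_t\rangle\le\sum_i\langle\Phi_i-\tfrac\alpha2I,\ Z_i^++Z_i^-\rangle.$$

Also $\sigma_t(\Gamma(\eta_t-1)-\pi_t)\ge-\alpha\bar\rho_{t+1}/50$, since the left side is nonnegative unless $0<\eta_t<2$.

Put $\mu=\sum_t\rho_t+\sum_i\operatorname{tr}Z_i^+$. Since $\sum_t\bar\rho_{t+1}\le\mu+\nu+2h_0$, we obtain

$$E\ge\alpha\mu/4-3\lambda\nu-h_0.\tag{10}$$

The quantity $\bar\mu=\sum_t\rho_t+\lambda\sum_i\operatorname{tr}Z_i^+$ satisfies

$$\bar\mu\le\lambda\mu,\qquad E_0\ge\bar\mu-\lambda\nu,\qquad|E-E_0|\le C\bar\mu+\lambda\nu.\tag{11}$$

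So $(1-\psi)E_0+\psi E$ is at least the right side of (a). It remains to show $-\partial_0E\ge E-C(\lambda\nu+h_0)$, and likewise for $E_0$.

The function $\phi$ is homogeneous of degree one in $(h,Z)$. Its derivative in $h$ is $O(r)$, and its gradient in each $x_i$ is $O(1)$. Euler's identity gives $-\partial_0\phi=\phi+O(h_0)$. The same holds for $E_0$.

For a switch $t$, concavity of $\sigma_t$ and direct differentiation give $5ah\le\partial_0\sigma_t+\sigma_t\le2ah/\alpha$. Moreover, $0\le\partial_0\bar\rho_{t+1}+\bar\rho_{t+1}\le ah$. The quotient rule therefore gives $0\le\partial_0\eta_t\le C$ when $\eta_t\in[0,1]$. Thus $0\le\partial_0\pi_{t(i)}\le C$ everywhere. Since $\langle\lambda I-\Phi_i,Z_i\rangle\ge-\lambda\operatorname{tr}Z_i^-$, differentiating these gates costs at most $C\lambda\nu$. This proves (a).

(b) The gates $\pi_1,\dots,\pi_t$ are locally equal to one. We bound the remaining contributions to $\partial_tE$.

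- The term $2\alpha\rho_t-\sigma_t$ contributes at most $(1-4\alpha)\|v_t\|-\|v_t\|^2\le-4\alpha$.
- For a lock cell, $\langle\Phi_i,Z_i\rangle-\langle H_tv_t,z_t\rangle$ contributes $\frac12(\beta-v_t^\top H_tv_t)+\frac\alpha2(1+\|v_t\|^2)\le2\alpha$.
- The term $\sigma_t\Gamma(\eta_t-1)$ has zero gradient. At most two earlier terms of this form change, through $\bar\rho_t$ and $\bar\rho_{t(i)}$. Each contributes at most $0.08\alpha|\partial_t\bar\rho|\le0.24\alpha$.
- The gate $\pi_{t+1}$ is nondecreasing, because $\partial_t\sigma_t>0$ and $\partial_t\bar\rho_{t+1}=0$. Its coefficient in the first sum of (9) is nonpositive. If $t$ is a switch, the gate also appears in the last sum and contributes at most $C\lambda\nu/(ah)$.

Adding these bounds proves (b).

(c) Each summand in the first two sums of (9) has gradient $O(1)$ and Hessian $O(1/h)$, because $\rho_t\le\bar\rho_t$ and gates vary only for bounded $\eta_t$.

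By (3), $\|\lambda I-\Phi_i\|_F\le\lambda\sqrt{a+k}=O(a)$. So each summand of the last sum has gradient $O(a)$ and Hessian $O(a/\bar\rho_{t(i)})=O(1/h)$. For the part involving $\nabla^2\sigma_t$, this uses $\Gamma'(\eta_t)\le C\eta_t$ and $\rho_t\ge c\eta_t\bar\rho_{t+1}$ when $\eta_t>0$.

Every variable appears in $O(1)$ summands. Thus the gradient is $O(\sqrt r+a\sqrt R)=O(r)$ and the Hessian is $O(r)$. The same bounds hold for $E_0$. ∎

### B.4 The Objective

We link the phases by a chain in the style of [Carmon et al., 2020]. Let $E_1,\dots,E_N$ be independent copies of $E$ on the same variable $Z$. Let $\pi_{j,m+1}$ be the final gate of copy $j$.

Add *keys* $u=(u_1,\dots,u_N)$ and a *pointer* $y=(y_1,\dots,y_{N+1})$, with blocks in $\mathbb R^b$. Draw independent uniform unit vectors $p_1,\dots,p_{N+1}\in\mathbb R^b$. In expressions involving $y$, the vector $p_j$ is placed in block $j$. Define

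$$\zeta_j=\langle p_{j+1},u_j\rangle-\tfrac12\sqrt{1+\|u_j\|^2},\qquad y^*=p_1+\sum_{j=1}^N\Gamma(\zeta_j-1)(p_{j+1}-p_j),$$

$$\mathcal O(u)=\sum_{j=1}^N\Big[(\|u_j\|-10)_+^2-\Theta(\zeta_j)\big(\Gamma(\zeta_j)+\Gamma(\zeta_{j+1})\big)\Big],$$

where $\Theta(x)=1/(1+e^{-x})$ and $\zeta_{N+1}=0$. Finally, let

$$\psi_j(y)=\frac{\lambda-\lambda^{\Gamma(4\|y-p_j\|-1)}}{\lambda-1}.$$

This function is one within distance $1/4$ of $p_j$ and zero beyond distance $1/2$. The supports are disjoint, and

$$\|\nabla\psi_j\|\le C\ell(1-\psi_j+1/\lambda),\qquad\|\nabla^2\psi_j\|\le C\ell^2.\tag{12}$$

All variables are read from $\bar X=(X+X^\top)/2$. The entries following the diagonal in its first row hold $(u/\sqrt r,y,x_1,\dots,x_R)$. The $Z_i$ are diagonal blocks on the remaining coordinates. The order of $X$ is $d=1+(2N+1+R)b+R(a+k)\le\kappa^2$.

The feasible set has a constant radius $D_0$, and $X_0=D_0e_1e_1^\top$. Set

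$$F=K_1\mathcal O(u)+K_2\big(\tfrac12\|y\|^2-\langle y^*,y\rangle\big)+E_0+\sum_{j=1}^N\psi_j\Big(E_j-E_0-r^{-1/4}\pi_{j,m+1}\Theta(\zeta_j)\Big)-\Lambda\operatorname{tr}X.$$

We choose $h_0$ small, then $D_0$ large, then $K_2=C\ell$, and then $K_1=CD_0K_2$. On $\mathcal M_*$ we take $\Lambda=C\lambda R/h_0$. On $\mathcal M_+$ we take $\Lambda=0$.

**Lemma 6.** *(a) Every feasible $X$ with $\zeta_N\le0$ has Frank-Wolfe gap at least $\alpha/2$ for $F$.*

*(b) On $\|X\|_F\le D_0$, the gradient of $F$ is $C\ell^2r$-Lipschitz and has norm at most $C\ell r+\Lambda\sqrt d$, where $\Lambda\sqrt d\le Cr\sqrt R$. Also $F(X_0)-F(X)\le C\ell N$ for all feasible $X$.*

*Proof.* Let $\nu$ be the trace of the negative part of $\bar X$. Lemma 5 applies with this $\nu$, and $D_0-\operatorname{tr}X\ge2\nu$. On $\mathcal M_+$ we have $\nu=0$.

(a) Any vector $w$ occurs as the off-diagonal first row of a positive semidefinite matrix of trace $2\|w\|$. Hence, for large $D_0$, every triple $(u',y',Z')$ used below is realized by a positive semidefinite matrix of trace $D_0$, after increasing its first diagonal entry. Therefore

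$$g(X)\ge\langle\nabla_uF,u-u'\rangle+\langle\nabla_yF,y-y'\rangle+\langle\nabla_ZF,Z-Z'\rangle+2\Lambda\nu.\tag{13}$$

**Keys.** Apart from $K_1(\|u_j\|-10)_+^2$, all terms together have $u_j$-gradient at most $CK_1$. So $\langle\nabla_{u_j}F,u_j\rangle\ge0$ when $\|u_j\|\ge C_1$, where $C_1$ does not depend on $D_0$. Take $u'$ of norm $(C_1+1)\sqrt r$, opposite to $\nabla_uF$. The first term of (13) is then at least $\sqrt r\|\nabla_uF\|$.

Suppose $\zeta_j<2$, and move $u_j$ toward $10p_{j+1}$. By concavity, $\zeta_j$ has derivative at least $2$ along $10p_{j+1}-u_j$. No term of $\mathcal O$ increases, and neither does the $r^{-1/4}$ term. Moreover:

- If $\|u_j\|\ge11$, the term $(\|u_j\|-10)_+^2$ decreases at rate at least $c$ per unit length.
- Otherwise $\zeta_j\in[-17,2]$, and $\Theta(\zeta_j)$ increases at rate at least $c$ per unit length.

The $K_2$ term has $u_j$-gradient at most $CD_0K_2$. It follows that $\|\nabla_uF\|\ge cK_1$ whenever some $j$ has $\zeta_j<2$ and $\max\{\zeta_j,\zeta_{j+1}\}\ge1$. Call such keys *disordered*.

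Otherwise, let $j$ be the first index with $\zeta_j<2$. Then $\zeta_i<1$ for all $i\ge j$. Thus $y^*=p_j$, and $y^*$ is locally constant in $u_j$. Call this *state $j$*.

**Pointer.** Put $\bar y=p_j$ in state $j$, and $\bar y=0$ for disordered keys. If $\|y\|>2$, all $\psi_i$ vanish locally, and we take $y'=\bar y$. Otherwise take $y'=y-(c/\ell)(y-\bar y)$. In both cases take $Z'=Z^0$.

By (12), the positive term in Lemma 5(a) pays for the contribution of $\nabla\psi_i\,(E_i-E_0)$. The $r^{-1/4}$ term contributes $O(\ell r^{-1/4})=O(\ell^{-1/4})$ in $(y,Z)$, for any feasible comparison point. By the choices of $h_0$ and $\Lambda$,

$$g(X)\ge\sqrt r\|\nabla_uF\|+K_2\langle y-y^*,y-y'\rangle+\Lambda\nu-\alpha/2.\tag{14}$$

In state $j$, the second term is at least $(cK_2/\ell)\|y-p_j\|^2$. There are four cases.

1. *The keys are disordered.* Since $\|y^*\|\le\sqrt{N+1}$, the first two terms total at least $cK_1\sqrt r-K_2D_0\sqrt{N+1}\ge1$.
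2. *State $j$, with $\|y-p_j\|\ge1/4$.* The second term is at least $1$.
3. *State $j$, with $\|y-p_j\|<1/4$ and some $\eta_t\le1$ in phase $j$.* Add the direction of Lemma 5(b) to $Z'$. This adds at least $\alpha-\Lambda\nu$ to (14).
4. *State $j$, with $\|y-p_j\|<1/4$ and all $\eta_t>1$ in phase $j$.* Then $\psi_j=\pi_{j,m+1}=1$. Moving $u_j$ as above shows $\|\nabla_uF\|\ge cr^{-1/4}$. The first term is at least $cr^{1/4}\ge1$.

Each case gives $g(X)\ge\alpha/2$.

(b) The derivative bounds follow from Lemma 5(c), (12), the disjoint supports, and the factor $\sqrt r$ in the definition of $u$. By (3), $\lambda^2k\le Ca^2$ and $\lambda^2b\le Ca$. Hence $\Lambda^2d\le CR^2(Ra^2+ra)\le Cr^2R$.

By (10) and (11), $F+\Lambda D_0\ge-C\ell N$ on the feasible set. At $X_0$ this quantity is at most $C$. ∎

### B.5 Completing the Proof

Let $f(X)=(4\epsilon/\alpha)F(D_0X/D)$. By Lemma 6 and the choices of $r$ and $N$, Assumptions 1 and 2 hold. The gradient bound is $LD$ on $\mathcal M_+$ and $LD\sqrt R$ on $\mathcal M_*$, which covers cases (a)–(c). Every feasible point with $\zeta_N\le0$ has gap at least $2\epsilon$.

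The oracle uses the exact gradient formula, except that it rounds the scalars $\langle\lambda I-\Phi_i,Z_i\rangle$ appearing in it. These scalars and their coefficients are at most $\kappa^{O(1)}$. So $O(\ell)$ bits per scalar suffice for Assumption 3.

Fix the algorithm's random seed, and treat its output as a final query. There are $e^{O(\ell)}$ queries.

**Cells are found in order.** This is the hidden-direction argument of [Nemirovski, 1994]. Order the cells by phase and then by position. A query *opens* a cell if its score $\sigma_t$ is positive. It *hits* $p_j$ if $\psi_j>0$ or $\zeta_{j-1}>0$.

The first cell and $p_1$ are *active* from the start. Every other cell becomes active one time unit after a query opening its predecessor is issued. The vector $p_{j+1}$ becomes active one time unit after the last cell of phase $j$ is opened. A query is *lucky* if it opens an inactive cell or hits an inactive $p_j$.

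The *secret* of a cell is its switch vector or its $\omega_t$. Every term containing this secret vanishes, with its gradient, unless the query opens the cell or its predecessor. For the first cell of phase $j$, these terms vanish unless the query hits $p_j$. Likewise, terms containing $p_j$, for $j\ge2$, vanish unless the query hits $p_j$ or $p_{j+1}$, or opens the last cell of phase $j-1$.

Fix a secret or a vector $p_j$, and delete all terms containing it from the oracle. The resulting run is independent of that vector. While the vector is inactive, this run issues the same queries as the true run, up to and including the first lucky query.

Opening or hitting requires an inner product above $1/2$ with a unit vector determined by the query. For a uniform unit vector in $\mathbb R^b$, this has probability at most $e^{-cb}$. For a lock cell, remove all conditioning on its lock except (7), at the cost of a constant factor. The inner product is then Gaussian with variance $O(1/s)$, so the probability is at most $Ce^{-cs}$. By a union bound, a lucky query occurs with probability at most $1/20$.

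Without lucky queries, cells are first opened in order, at least one time unit apart. Moreover, the output has $\zeta_N\le0$ unless the last cell has been opened. In the easy case this already requires time $cNrq$.

**Each group is slow.** Assume the main case and fix a group. Let $t_0$ be the time at which its switch is first opened. Consider the event that no query is lucky and its last cell is opened by time $t_0+aq/4$. Condition on all randomness outside this group's lock.

A player in Lemma 3 can simulate the run on this event as follows.

- Queries issued before $t_0$ do not involve the lock.
- Queries issued in $[t_0+i,t_0+i+1)$ form round $i$. They depend only on answers from earlier rounds, because every product takes at least one time unit.
- Only queries answered by $t_0+aq/4$ need to be simulated. By (4), at most $k/4$ of them were issued at or after $t_0$.
- Each answer needs one product with $W$ and one rounded scalar. It also needs $v_t$ for opened cells and $w_t$ for those cells and their successors. The player obtains these by claiming each task when its cell is first opened, naming the line spanned by $\Sigma^{-1/2}z_t$.

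Give the player the rounded scalars and the indices of the first-opening queries as advice. The advice has $O(k\ell)$ bits. Every fixed advice string defines a legitimate player, which treats unclaimed cells as unopened.

If $\sigma_t>0$, then

$$\operatorname{dist}(v_t,\mathbb Rz_t)^2\le(1+\alpha)^2-(1-6\alpha)^2\le14\alpha.$$

By (8), $\Sigma\succeq I$ and the choice of $\alpha$, the named line is within $c_1\sqrt q/s$ of $W^{-1}\omega_t$. There are at most $aq/4+1$ rounds, so with the correct advice at least $a/2$ tasks are quick.

Take a union bound over advice strings and remove the conditioning on the lock. By Lemma 3 and (3), the event has probability at most

$$C\exp(Ck\ell-cak/q^2)\le e^{-k}.$$

There are at most $\kappa^2$ groups. Hence, with probability at least $9/10$, no query is lucky and no group finishes within time $aq/4$. The last cell then cannot be opened before time $NRaq/4\ge Nrq/8$.

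In both cases, (3) gives $Nrq\ge c\,\ell^{-9}q_*\kappa\Delta/\epsilon$. Averaging over the algorithm's seed yields a fixed objective and oracle with the claimed failure probability. ∎

## References

[Braverman et al., 2020] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

[Carmon et al., 2020] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[Davidson and Szarek, 2001] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[Dereziński et al., 2026] M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[Dubois-Taine et al., 2022] B. Dubois-Taine, F. Bach, Q. Berthet, and A. Taylor. Fast stochastic composite minimization and an accelerated Frank-Wolfe algorithm under parallelization. In *NeurIPS*, 2022.

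[Gu et al., 2019] B. Gu, W. Xian, and H. Huang. Asynchronous stochastic Frank-Wolfe algorithms for non-convex optimization. In *IJCAI*, 2019.

[Halko et al., 2011] N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 53(2), 2011.

[Kuczyński and Woźniakowski, 1992] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13(4), 1992.

[Lacoste-Julien, 2016] S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345, 2016.

[Morgan and Scott, 1993] R. Morgan and D. Scott. Preconditioning the Lanczos algorithm for sparse symmetric eigenvalue problems. *SIAM Journal on Scientific Computing*, 14(3), 1993.

[Muirhead, 1982] R. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[Needell et al., 2022] D. Needell, W. Swartworth, and D. Woodruff. Testing positive semidefiniteness using linear measurements. In *FOCS*, 2022.

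[Nemirovski, 1994] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

[Tyurin and Richtárik, 2023] A. Tyurin and P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. In *NeurIPS*, 2023.

[Zheng et al., 2018] W. Zheng, A. Bellet, and P. Gallinari. A distributed Frank-Wolfe framework for learning low-rank matrices with the trace norm. *Machine Learning*, 107, 2018.

[Zhou et al., 2018] D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. In *NeurIPS*, 2018.

[Zhuo et al., 2020] J. Zhuo, Q. Lei, A. Dimakis, and C. Caramanis. Communication-efficient asynchronous stochastic Frank-Wolfe over nuclear-norm balls. In *AISTATS*, 2020.
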